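# ON THE MAXIMAL NUMBER OF LIMIT POINTS OF THE ALTERNATING LEAST SQUARES METHOD FOR RANK-ONE TENSOR APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating least squares method for rank-one approximation converges, but its limit depends on the starting point. Wang and Chu asked how the number of limits grows with the size of the tensor. For a generic tensor this number is at most the number $\mathcal N$ of complex singular vector tuples, a count that includes all saddle points and all nonreal solutions. This paper shows that in the worst case little is lost by including them. For every format $I_1\ge\dots\ge I_k\ge2$ with $k\ge3$, an open set of real tensors has at least $C^{-D}I_3^{-I_3}\mathcal N$ attracting limit points, where $D=\sum_{s\ge3}(I_s-1)$ and $C$ is an absolute constant. The factor $I_3^{-I_3}$ can be omitted if $I_2\le D$ or $I_1\ge I_2I_3$. In particular, the maximal number is of order $n^d$ for $n\times n\times d$ tensors with $d$ fixed, and is $k!\,e^{-O(k)}$ for $2\times\dots\times2$ tensors of order $k$. The constructions combine eigenvalue interlacing with a recursive pairing of modes.

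**Key words.** rank-one tensor approximation, alternating least squares, local optimizers, singular vector tuples, lower bounds

**AMS subject classifications.** 15A69, 15A18, 14P05, 65K10

## 1. Introduction.

Let $T\in\mathbb R^{I_1\times\dots\times I_k}$ be a tensor of order $k\ge3$, with modes ordered so that $I_1\ge\dots\ge I_k\ge2$. Finding a best rank-one approximation of $T$ amounts to maximizing

$$\lambda(\mathbf u^{(1)},\dots,\mathbf u^{(k)})=\langle T,\mathbf u^{(1)}\otimes\dots\otimes\mathbf u^{(k)}\rangle \tag{1.1}$$

over unit vectors. The alternating least squares (ALS) method, also called the high-order power method, maximizes over one vector at a time.

The convergence of this iteration is now understood. Wang and Chu [12] proved it for almost all $T$ by showing that the stationary points are isolated. Uschmajew [10] removed the genericity assumption, and Hu and Li [5] obtained rates. These theorems do not say how many different limits there can be. In experiments with $10\times5\times3$ tensors, Wang and Chu saw between one and four, and they left the dependence on the format as an open question [12, section 3.4]. Multiple local optimizers are also discussed in [9].

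The closest earlier results count stationary points of all types. Friedland and Ottaviani [3] computed the number $\mathcal N$ of complex singular vector tuples of a generic tensor, which bounds the number of ALS limits. Draisma and Horobeţ [2] expressed the average number of real ones as a random matrix integral. For symmetric tensors, Kozhasov [6] showed that all eigenvectors can be real, and expected numbers of local optima are known from spin glass theory [1]. A real stationary point, however, need not attract the iteration. A generic $n\times n$ matrix has $n$ real singular pairs, of which only one is attracting. One might therefore hope that $\mathcal N$ greatly overestimates the number of attracting limits for tensors as well.

We show that the opposite holds in the worst case. Let $\mathcal M$ be the largest number of nondegenerate local maximizers of (1.1), up to signs, for a tensor of the given format. Each of these attracts the ALS iteration. Put

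$$d_s=I_s-1,\qquad D=d_3+\dots+d_k,\qquad \kappa=\max\left\{1,\ \min\left(\frac{I_2}{D},\frac{I_2I_3}{I_1}\right)\right\}. \tag{1.2}$$

Our main result is that, with an absolute constant $C$,

$$C^{-D}\kappa^{-I_3}\,\mathcal N\ \le\ \mathcal M\ \le\ \mathcal N. \tag{1.3}$$

Since $\kappa\le I_3$, the loss is bounded independently of the two largest dimensions. For $n\times n\times d$ tensors with $d$ fixed, a positive fraction of all $\Theta(n^d)$ complex singular vector tuples can thus be attracting limits. For $n\times\dots\times n$ tensors, $\log\mathcal M\sim\log\mathcal N\sim k(n-1)\log k$ as $k\to\infty$. We know of no earlier lower bounds of these orders.

The proof has four steps.

1. Local maximizers of certain parameter-dependent Rayleigh quotients can be transferred to tensors.
2. An $m\times m$ matrix depending quadratically on one parameter supplies $m(m+1)/2$ such maximizers.
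3. Pairing the modes recursively supplies a multinomial number of maximizers in the remaining parameters.
4. When the two constructions act on different scales, their counts multiply.

Section 2 collects the basic tools, and sections 3.1–3.4 carry out these steps. The comparison with $\mathcal N$ is made in section 3.5, using an estimate proved in the appendix. Separating scales to accumulate real solutions is an idea familiar from Viro's patchworking [11], although we use no theorem from that theory.

The result has two limitations. We do not know whether the factor $\kappa^{-I_3}$ is needed. Also, because of the factor $C^{-D}$, the lower bound gives no information when $\mathcal N$ is only exponential in $D$, as for $n\times n\times n$ tensors.

## 2. Preliminaries.

### 2.1. Peaks.

A *peak* of a smooth function on a manifold is a critical point with negative definite Hessian. Every point of a zero-dimensional manifold counts as a peak. Limits and remainder estimates for functions are understood in $C^2$ on compact sets.

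**Lemma 2.1.**

(a) *If $F_\eta\to F$, then each peak of $F$ is a limit of peaks of $F_\eta$.*

(b) *Let $y(x)$ be a peak of $F(x,\cdot)$ depending smoothly on $x$. If $x_0$ is a peak of $F(x,y(x))$, then $(x_0,y(x_0))$ is a peak of $F$.*

(c) *Let $G_K\to G$ as $K\to\infty$. If $z_0$ is a peak of $F$ and $y_0$ is a peak of $G(z_0,\cdot)$, then for large $K$ the function $KF(z)+G_K(z,y)$ has a peak tending to $(z_0,y_0)$.*

*Proof.* Part (a) is the stability of a nonsingular zero of the gradient. In (b), the Hessian of $F(x,y(x))$ is the Schur complement of the negative definite block $F_{yy}$. For (c), put $z=z_0+\xi/\sqrt K$ in a chart and subtract $KF(z_0)$. The resulting function tends to $\frac12\xi^\top\nabla^2F(z_0)\xi+G(z_0,y)$, so (a) applies. □

### 2.2. ALS method.

As in [12], $T\circledast_\ell$ denotes contraction over all modes except the $\ell$th. One ALS sweep replaces $\mathbf u^{(\ell)}$, for $\ell=1,\dots,k$ in turn, by the normalization of $T\circledast_\ell\bigotimes_{j\ne\ell}\mathbf u^{(j)}$. This defines a continuous map $\Psi$ on $\{\lambda>0\}$ whose fixed points are the stationary points there. By [12, (3.4)], we have $\lambda\circ\Psi\ge\lambda$, with equality only at fixed points.

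The next fact is standard; see [13] for rates.

**Lemma 2.2.** *Each peak $\mathbf u_*$ of $\lambda$ is the limit of the ALS iteration from all sufficiently close starting points.*

*Proof.* The Hessian restricted to one mode is $-\lambda(\mathbf u_*)$ times the identity, so $\lambda(\mathbf u_*)>0$. Choose a compact neighborhood $V\subset\{\lambda>0\}$ in which $\mathbf u_*$ is the only stationary point and the only maximizer. For small $\delta$, the neighborhood $U=\{\mathbf u\in V:\lambda(\mathbf u)>\lambda(\mathbf u_*)-\delta\}$ is mapped into $V$ by continuity, and hence into itself by monotonicity. Every cluster point $\mathbf u$ of an orbit in $U$ satisfies $\lambda(\Psi(\mathbf u))=\lambda(\mathbf u)$, so it equals $\mathbf u_*$. □

We identify peaks that differ only in the signs of their factors, since they give the same approximation of $T$. By Lemma 2.1(a), the maximal number $\mathcal M$ is attained on an open set of tensors. Our examples therefore cannot be excluded by a genericity assumption.

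Padding a tensor with zeros preserves each peak with positive value. Indeed, writing the enlarged factor as $(\sqrt{1-\|\xi\|^2}\,\mathbf u,\xi)$ multiplies $\lambda$ by $\sqrt{1-\|\xi\|^2}$.

### 2.3. The algebraic count.

By [3, Theorem 1], a generic complex tensor has exactly $\mathcal N$ singular vector tuples, and a generic real tensor has at most $\mathcal N$ stationary points up to signs. Here $\mathcal N$ is the coefficient of $x_1^{d_1}\cdots x_k^{d_k}$ in

$$\prod_{i=1}^k\ \sum_{j=0}^{d_i}\widehat x_i^{\,j}\,x_i^{d_i-j},\qquad \widehat x_i=\sum_{l\ne i}x_l. \tag{2.1}$$

Thus $\mathcal M\le\mathcal N$. Write

$$\mu(n_1,\dots,n_\ell)=\frac{(n_1+\dots+n_\ell)!}{n_1!\cdots n_\ell!},\qquad \Gamma=\mu(d_3,\dots,d_k),\qquad \nu=1+\frac{I_2}{D},$$

with $\mu=1$ for the empty list. The following estimate is proved in section 5.

**Lemma 2.3.** $\mathcal N\le60^D\nu^{D+1}\Gamma$.

## 3. Construction of limit points.

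A polynomial in several blocks of variables is *multiaffine* if it has degree at most one in each block.

### 3.1. From matrices to tensors.

Let $t=(t_3,\dots,t_k)\in\mathbb R^D$ have blocks $t_s\in\mathbb R^{d_s}$.

**Lemma 3.1.** *Let*

$$L(t)=A(t)+B(t)^\top B(t)-\gamma\|t\|^2I, \tag{3.1}$$

*where $A$ is a symmetric $p\times p$ matrix with multiaffine entries, $B$ is an $r\times p$ matrix of linear forms with $r\ge0$, and $\gamma>0$. Suppose that $\mathbf v^\top L(t)\mathbf v$, as a function on $S^{p-1}\times\mathbb R^D$, has peaks at $P$ distinct values of $t$. If $p\le I_2$ and $p+r\le I_1$, then $\mathcal M\ge P$.*

*Proof.* After dividing $L$ by $\gamma$, we may take $\gamma=1$. For $\varepsilon>0$, define a tensor of format $(p+r)\times p\times I_3\times\dots\times I_k$ by

$$T\circledast_1\big(\mathbf v\otimes(1,x_3)\otimes\dots\otimes(1,x_k)\big)=\begin{bmatrix}\mathbf v+\frac12\varepsilon^2A(x/\varepsilon)\mathbf v\\ B(x)\mathbf v\end{bmatrix}.$$

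This is possible because the right side is linear in $\mathbf v$ and multiaffine in $x$.

For $s\ge3$, use the chart $\mathbf u^{(s)}=(1,\varepsilon t_s)/\sqrt{1+\varepsilon^2\|t_s\|^2}$, and set $\mathbf y=T\circledast_1(\mathbf v\otimes\mathbf u^{(3)}\otimes\dots\otimes\mathbf u^{(k)})$. For unit $\mathbf v$,

$$\|\mathbf y\|^2=\frac{1+\varepsilon^2\mathbf v^\top\big(A(t)+B(t)^\top B(t)\big)\mathbf v+O(\varepsilon^4)}{\prod_s(1+\varepsilon^2\|t_s\|^2)}=1+\varepsilon^2\mathbf v^\top L(t)\mathbf v+O(\varepsilon^4).$$

Apply Lemma 2.1(a) to $\varepsilon^{-2}(\|\mathbf y\|^2-1)$. For small $\varepsilon$, the function $\|\mathbf y\|$ has peaks at $P$ distinct values of $t$, with heights close to one.

Now $\lambda=\langle\mathbf u^{(1)},\mathbf y\rangle$ has a peak in $\mathbf u^{(1)}$ at $\mathbf y/\|\mathbf y\|$. Lemma 2.1(b) therefore gives $P$ peaks of $\lambda$. They are distinct up to signs because their values of $t$ differ. Finally, pad with zeros. □

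### 3.2. One parameter.

The first construction produces a peak for each eigenvalue of each leading principal submatrix of a suitable matrix.

**Lemma 3.2.** *For each $m\ge1$, there are a symmetric $m\times m$ matrix $R$ and a number $\omega>1$ with the following property. If*

$$L_0(\tau)=\operatorname{diag}\big(\omega^{2l}\tau-\omega^{4l-1}\big)_{l=1}^m-\tau^2R,$$

*then $\mathbf x^\top L_0(\tau)\mathbf x$ has peaks on $S^{m-1}\times\mathbb R$ at $m(m+1)/2$ distinct values of $\tau$.*

*Proof.* For $\rho>1$, the successive lists $(\rho^{2i-j})_{i=1}^j$, $j=1,\dots,m$, interlace. Repeated use of the converse of Cauchy's interlacing theorem [4, section 4.3] gives a real symmetric $R$ whose leading $j\times j$ submatrix $R_j$ has the $j$th list as its spectrum. For $y>0$, Cramer's rule gives

$$g_j(y):=\mathbf e_j^\top(yI+R_j)^{-1}\mathbf e_j=\frac{\prod_{l=1}^{j-1}(y+\rho^{2l-j+1})}{\prod_{l=1}^{j}(y+\rho^{2l-j})}.$$

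Since $R_j$ is positive definite, $g_j>0$ and $g_j'<0$.

Fix $i\le j$, put $y=\rho^{2i-j}w$ with $w>0$, and let $\rho\to\infty$. The factors with $l<i$ cancel asymptotically. For $l\ge i$, the $l$th factor of the numerator divided by the $(l+1)$st factor of the denominator is asymptotic to $\rho^{-1}$. Hence

$$\rho^ig_j(y)\to\frac1{1+w},\qquad \rho^j\,y\,g_j(y)^2\to\frac{w}{(1+w)^2}.$$

The last function has a peak at $w=1$. We can thus fix $\rho$ so large that $y\,g_j(y)^2$ has $j$ distinct peaks on $(0,\infty)$ for every $j\le m$.

Consider $H_j(s)=s\,\mathbf e_j\mathbf e_j^\top-s^2R_j$. When $s=g_j(y)$, the vector $\mathbf z=(yI+R_j)^{-1}\mathbf e_j$ satisfies

$$H_j(s)\mathbf z=s^2(\mathbf e_j-R_j\mathbf z)=y\,g_j(y)^2\,\mathbf z.$$

A rank-one perturbation of a negative definite matrix has at most one nonnegative eigenvalue. This eigenvalue is therefore simple and is the largest. Since $y\mapsto g_j(y)$ is a diffeomorphism onto its image, Lemma 2.1(b) shows that $\mathbf z^\top H_j(s)\mathbf z$ has peaks on $S^{j-1}\times\mathbb R$ at distinct values $s_{j1},\dots,s_{jj}>0$.

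It remains to find each $H_j$ inside $L_0$. We have

$$\omega^{-4j}L_0(\omega^{2j}s)=\operatorname{diag}\big(\omega^{2(l-j)}s-\omega^{4(l-j)-1}\big)_{l=1}^m-s^2R.$$

Take the Rayleigh quotient of this matrix at the vector whose first $j$ entries form $\mathbf z\in S^{j-1}$ and whose other entries are $\omega^{1/2-2(l-j)}\xi_l$, $l>j$. After normalization, $(\mathbf z,\xi)$ parametrizes an open subset of $S^{m-1}$. As $\omega\to\infty$, the quotient tends to

$$\mathbf z^\top H_j(s)\mathbf z-\|\xi\|^2.$$

Lemma 2.1(a) yields peaks with $\tau=\omega^{2j}(s_{ji}+o(1))$ for all $1\le i\le j\le m$. These values are distinct for large $\omega$. □

### 3.3. Pairing the modes.

The next construction starts from a scalar function.

**Lemma 3.3.** *For each integer $a\ge1$ and each $\delta>0$, there is a function*

$$\varphi_a(s)=-s^2+\sum_{j=1}^{a-1}\frac1{p_j(s)},$$

*with everywhere positive quadratic polynomials $p_j$, that has $a$ peaks in $(-\delta,\delta)$.*

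*Proof.* Start with $-s^2$. Given $\varphi_a$, choose $c$ different from its $a$ peaks and add $\eta^3/(\eta^4+(s-c)^2)$. The old peaks persist for small $\eta$. After substituting $s=c+\eta^2w$ and multiplying by $\eta$, the sum tends to $1/(1+w^2)$, so there is a new peak near $c$. Finally, the rescaling $\epsilon^2\varphi_a(s/\epsilon)$ preserves the stated form and moves the peaks toward zero. □

A system of multiaffine equations $g_\alpha=0$ can have many real solutions, and its nonsingular solutions are peaks of $-\sum g_\alpha^2$. The squares are not multiaffine, however. They become so if every block is duplicated and the two copies are forced to agree, but this uses up half of the variables. We recover the loss by recursion: the function that forces approximate agreement is itself given many peaks.

**Lemma 3.4.** *Let $t=(t_1,\dots,t_\ell)$ have block sizes $n_1\ge\dots\ge n_\ell\ge1$, put $n'=n_2+\dots+n_\ell$, and let $a,b\ge1$ be integers. There is a function*

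$$F(t)=A_0(t)-\gamma_0\|t\|^2+\sum_{\alpha=1}^{(b-1)n_1}\frac1{q_\alpha(t)}+\sum_{\beta=1}^{(a-1)n'}\frac1{A_\beta(t)}, \tag{3.2}$$

*with $\gamma_0>0$, multiaffine $A_0,A_\beta$, and polynomials $q_\alpha$ of degree at most two, that has at least*

$$4^{-n'}\mu(n_2,\dots,n_\ell)\,b^{n_1}a^{n'} \tag{3.3}$$

*peaks at which all denominators are positive.*

*Proof.* We use induction on $\ell$. For $\ell=1$, sum $\varphi_b$ over the $n_1$ coordinates.

For $\ell\ge2$, make the invertible linear change of variables

$$z_i=t_{2i-1}-(t_{2i},0),\qquad y_i=t_{2i}.$$

Here $t_{2i}$ is padded with zeros to length $n_{2i-1}$. If $\ell$ is odd, the last $z$-block is simply $t_\ell$. Put $n_{\rm e}=n_2+n_4+\cdots$ and $n_{\rm o}=n_3+n_5+\cdots$. Then $n_{\rm e}+n_{\rm o}=n'$ and $n_{\rm o}\le n'/2$.

*The variables $y$.* For $\alpha=1,\dots,n_{\rm e}$, let

$$g_\alpha(y)=\prod_i l_{\alpha i}(y_i),$$

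where the $l_{\alpha i}$ are real affine functions in general position. Such product systems are standard [7, 8]. Distribute the indices $\alpha$ among the blocks, giving $n_{2i}$ of them to block $i$, and solve $l_{\alpha i}(y_i)=0$ for the indices assigned to each block. At the resulting point exactly one factor of each $g_\alpha$ vanishes, and the Jacobian of $g$ is nonsingular. Different distributions give different points. Thus $g$ has $\mu(n_2,n_4,\dots)$ nonsingular real zeros.

Near each of these zeros, $g$ is a diffeomorphism onto a neighborhood of the origin. Taking $\delta$ small in Lemma 3.3, we obtain a function

$$G(y)=\sum_{\alpha=1}^{n_{\rm e}}\varphi_a(g_\alpha(y))$$

with $\mu(n_2,n_4,\dots)\,a^{n_{\rm e}}$ peaks.

Let $\bar y_i$ consist of the first $n_{2i}$ coordinates of $t_{2i-1}$. In $G$, including its denominators, replace each square $g_\alpha(y)^2$ by $g_\alpha(y)g_\alpha(\bar y)$. These products are multiaffine in $t$. The resulting function $\widetilde G(z,y)$ is a multiaffine polynomial in $t$ plus $(a-1)n_{\rm e}$ reciprocals of such polynomials, and $\widetilde G(0,y)=G(y)$. By Lemma 2.1(a), there is a neighborhood $Z$ of zero such that, for every $z\in Z$, the function $\widetilde G(z,\cdot)$ has $\mu(n_2,n_4,\dots)\,a^{n_{\rm e}}$ peaks with positive denominators.

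*The variables $z$.* Let $F_1(z)$ be given by the induction hypothesis for the sizes $n_1,n_3,\dots$. Replacing it by $F_1(z/\epsilon)$, we may assume that the peaks it provides lie in $Z$. A polynomial that is multiaffine in $z$ is also multiaffine in $t$, and

$$\|z\|^2=\|t\|^2-2\sum_i\langle\bar y_i,y_i\rangle.$$

Consequently $F=KF_1+\widetilde G$ has the form (3.2) for every $K>0$. For large $K$, Lemma 2.1(c) gives at least

$$4^{-n_{\rm o}}\mu(n_3,n_5,\dots)\,\mu(n_2,n_4,\dots)\,b^{n_1}a^{n'}$$

peaks with positive denominators. The product of the two multinomial coefficients is $\mu(n_2,\dots,n_\ell)/\binom{n'}{n_{\rm o}}$. Since $4^{n_{\rm o}}\binom{n'}{n_{\rm o}}\le4^{n'}$, this proves (3.3). □

The binomial theorem gives $\binom{n_1+n'}{n'}4^{n'}\le5^{n_1+n'}$. Hence (3.3) is at least

$$5^{-(n_1+n')}\mu(n_1,\dots,n_\ell)\,b^{n_1}a^{n'}. \tag{3.4}$$

### 3.4. Multiplying the counts.

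To turn (3.2) into a Rayleigh quotient, we use the identity $1/f=\max_h(2h-fh^2)$ for $f>0$. Each denominator then costs one dimension in each of the first two modes. A quadratic denominator costs $D$ further dimensions in the first mode, which is the source of $\kappa$.

**Theorem 3.5.** *Let $a\ge1$ be an integer with $p_0:=1+(a-1)D\le I_2$.*

(i) *We have*

$$\mathcal M\ \ge\ (a/4)^{D-d_3}\mu(d_4,\dots,d_k)\ \ge\ 5^{-D}a^{D-d_3}\,\Gamma.$$

(ii) *If $b$ is an integer with $1\le b\le a$ and $p_0+bDI_3\le I_1$, then*

$$\mathcal M\ \ge\ \frac{a^{D+1}\,\Gamma}{2D\,5^D}\left(\frac ba\right)^{I_3+1}. \tag{3.5}$$

*Proof.* (i) Apply Lemma 3.4 to the sizes $d_3,\dots,d_k$ with $b=1$, so that there are no $q_\alpha$. For $\mathbf v=(x,(w_\beta))$, consider the quadratic form

$$x^2A_0(t)+\sum_\beta\left(\frac{2xw_\beta}{\eta}-\frac{A_\beta(t)w_\beta^2}{\eta^2}\right)-\gamma_0\|t\|^2\|\mathbf v\|^2.$$

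Its matrix has the form (3.1) with $r=0$ and $p\le p_0$. In the chart $x=1$, $w_\beta=\eta h_\beta$, the Rayleigh quotient tends, as $\eta\to0$, to

$$A_0(t)-\gamma_0\|t\|^2+\sum_\beta\big(2h_\beta-A_\beta(t)h_\beta^2\big).$$

Where the denominators are positive, maximization over $h$ gives $F(t)$. Lemmas 2.1(a), 2.1(b), and 3.1, together with (3.3) and (3.4), prove the claim.

(ii) Write $t=(t',\tau)$, where $\tau$ is the last coordinate of the last block. Apply Lemma 3.4 to $t'$, omitting the last block if it is now empty. Let $n_1\le d_3$ be the size of the first block of $t'$. If $D=1$, take $F=0$ and $n_1=0$. Write

$$F(t')=f_0(t')+\sum_{\alpha\in\mathcal Q\cup\mathcal A}\frac1{f_\alpha(t')},\qquad f_0=A_0-\gamma_0\|t'\|^2,$$

where $\mathcal Q$ and $\mathcal A$ index the first and second sums in (3.2). Removing $\tau$ multiplies the multinomial coefficient by $d_k/D$. By (3.4), the number of peaks of $F$ with positive denominators is at least

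$$P=\frac{\Gamma}{D\,5^D}\,b^{n_1}a^{D-1-n_1}.$$

Take $L_0$ from Lemma 3.2 with $m=b$. Choose $\mathbf c\in\mathbb R^b$ such that $\mathbf c^\top\mathbf x\ne0$ at each of the $b(b+1)/2$ peaks found there. Put $\zeta_\alpha=\eta^2$ for $\alpha\in\mathcal Q$ and $\zeta_\alpha=\eta^3$ for $\alpha\in\mathcal A$. For $\mathbf v=(\mathbf x,(w_\alpha))$, define $L$ by

$$\begin{aligned}
\mathbf v^\top L(t)\mathbf v={}&\mathbf x^\top L_0(\tau)\mathbf x
+\eta^2\left[(\mathbf c^\top\mathbf x)^2f_0+\sum_\alpha\left(\frac{2(\mathbf c^\top\mathbf x)w_\alpha}{\zeta_\alpha}-\frac{f_\alpha w_\alpha^2}{\zeta_\alpha^2}\right)\right]\\
&-\eta^{-3}\|t\|^2\sum_{\alpha\in\mathcal A}w_\alpha^2.
\end{aligned} \tag{3.6}$$

The size of $L$ is $p=b+(b-1)n_1+(a-1)(D-1-n_1)\le p_0$.

We check that $L$ has the form (3.1). Let $\boldsymbol\xi$ collect $\mathbf x$ and the $w_\alpha$ with $\alpha\in\mathcal Q$. Its length is $b+(b-1)n_1\le bI_3$. Every term in the first line of (3.6) that is not multiaffine in $t$ is homogeneous quadratic both in $t$ and in $\boldsymbol\xi$. These terms sum to

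$$(t\otimes\boldsymbol\xi)^\top W(t\otimes\boldsymbol\xi)$$

for a symmetric matrix $W$ of norm $O(\eta^{-2})$. For small $\eta$, we obtain (3.1) by taking

$$\gamma=\eta^{-3},\qquad B(t)\mathbf v=(\gamma I+W)^{1/2}(t\otimes\boldsymbol\xi).$$

This $B$ has $r\le bDI_3$ rows, so the dimension conditions of Lemma 3.1 hold.

Now use the coordinates $\|\mathbf x\|=1$, $w_\alpha=\zeta_\alpha h_\alpha$. Then $\|\mathbf v\|^2=1+O(\eta^4)$, and the second line of (3.6) is $O(\eta^3)$. The Rayleigh quotient is therefore

$$\mathbf x^\top L_0(\tau)\mathbf x+\eta^2\left[(\mathbf c^\top\mathbf x)^2f_0+\sum_\alpha\big(2(\mathbf c^\top\mathbf x)h_\alpha-f_\alpha h_\alpha^2\big)\right]+O(\eta^3).$$

Where the denominators are positive, maximizing the bracket over $h$ gives $(\mathbf c^\top\mathbf x)^2F(t')$. By Lemma 2.1(b), at each chosen peak of the first term the bracket has peaks in $(t',h)$ at no fewer than $P$ distinct values of $t'$. Lemma 2.1(c), with $K=\eta^{-2}$, and Lemma 3.1 now give

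$$\mathcal M\ \ge\ \frac{b(b+1)}2\,P\ \ge\ \frac{a^{D+1}\,\Gamma}{2D\,5^D}\left(\frac ba\right)^{n_1+2}.$$

Since $n_1+2\le I_3+1$, this implies (3.5). □

### 3.5. The number of limit points.

It remains to choose $a$ and $b$.

**Theorem 3.6.** *For every $k\ge3$ and $I_1\ge\dots\ge I_k\ge2$,*

$$\frac{\kappa^{-I_3}}{48\cdot240^D}\,\nu^{D+1}\Gamma\ \le\ \mathcal M\ \le\ \mathcal N\ \le\ 60^D\nu^{D+1}\Gamma.$$

*In particular, (1.3) holds. Every tensor in some nonempty open set has at least $\mathcal M$ distinct attracting ALS limit points.*

*Proof.* By section 2, only the first inequality remains to be proved. Set

$$a=\left\lceil\frac{I_2}{2D}\right\rceil,\qquad b=\max\left\{1,\ \min\left(a,\left\lfloor\frac{I_1}{2DI_3}\right\rfloor\right)\right\}.$$

Then $p_0\le\lceil I_2/2\rceil$. If $I_1\ge2DI_3$, we have $bDI_3\le\lfloor I_1/2\rfloor$, so Theorem 3.5(ii) gives (3.5). Otherwise $b=1$, and (3.5) follows from Theorem 3.5(i).

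Next, $a\ge\max\{1,I_2/(2D)\}\ge\nu/3$. We claim that $a/b\le4\kappa$. This is clear if $a=b$. If $a>b$, then $a\ge2$, and so $a\le I_2/D$. In that case we also have $b\ge\max\{1,I_1/(4DI_3)\}$, which proves the claim. Thus

$$\mathcal M\ \ge\ \frac{\kappa^{-I_3}\,\nu^{D+1}\Gamma}{2D\cdot5^D\cdot3^{D+1}\cdot4^{I_3+1}\cdot\kappa}.$$

Finally, $\kappa\le I_3\le D+1\le2^D$ and $2D\le2^D$, so the denominator is at most $48\cdot240^D$. □

**Corollary 3.7.** *The following estimates hold. The implied constants in* (b)–(d) *are absolute.*

(a) *If $k,I_3,\dots,I_k$ are fixed, then $\mathcal M=\Theta(\mathcal N)=\Theta(I_2^{D+1})$, uniformly in $I_1\ge I_2$.*

(b) *For $n\times\dots\times n$ tensors of order $k$, we have $\mathcal M=k^{k(n-1)}e^{O(kn)}$. For $n=2$,*

$$\frac{(k-3)!}{4^{k-3}}\le\mathcal M\le k!.$$

(c) *For $n\times n\times2\times\dots\times2$ tensors of order $k$, we have $\mathcal M=(n+k)^{k-1}e^{O(k)}$.*

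(d) *If $k=3$ and $I_1\ge I_2I_3$, then $\mathcal M=(I_2/I_3)^{I_3}e^{O(I_3)}$.*

*Proof.* For (a), use $\kappa\le I_3$. In (b), we have $\kappa\le2$, $\nu\le3$, and $((k-2)/e)^D\le\Gamma\le(k-2)^D$. The explicit bounds follow from Theorem 3.5(i) with $a=1$ and from the value $\mathcal N=k!$ given by (2.1). In (c), we have $\kappa\le2$, $D=k-2$, and $\Gamma=D!$. In (d), we have $\kappa=\Gamma=1$. □

The constants in Theorem 3.6 are crude, but the constructions are informative at small sizes too. Take $m=5$ in Lemma 3.2 and $B(\tau)=\tau(\gamma I-R)^{1/2}$ in Lemma 3.1, with $\gamma>\|R\|$. This gives a $10\times5\times2$ tensor with 15 peaks. After padding, an open set of $10\times5\times3$ tensors has at least 15 attracting limit points, whereas the random experiments in [12] found at most four.

## 4. Conclusion.

The argument of Wang and Chu rests on the finiteness of the set of stationary points of a generic tensor. Theorem 3.6 shows how little the resulting bound on the number of limits can be improved by discarding nonreal and unstable solutions. When only the two largest modes grow, at most a constant factor can be gained. For cubical formats of growing order, the leading term of the logarithm cannot be changed.

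Our examples use widely separated scales, and we make no claim about the sizes of their basins of attraction or about typical random tensors. The main case left open is that of $n\times n\times d$ tensors with both $n$ and $d$ growing, where the two bounds can differ by a factor $d^{\,d}e^{O(d)}$.

## 5. Appendix: Proof of Lemma 2.3.

Expanding (2.1) gives

$$\mathcal N=\sum_{0\le j_i\le d_i}E(j_1,\dots,j_k),$$

where $E(j)$ is the coefficient of $\prod_i x_i^{j_i}$ in $\prod_i\widehat x_i^{\,j_i}$. These are the block derangement numbers, which also occur in [7]. Given $j_i$ positions of type $i$ for each $i$, the number $E(j)$ counts the words that use letter $i$ exactly $j_i$ times and never in a position of type $i$.

Put $J=j_3+\dots+j_k\le D$. If $E(j)\ne0$, then $j_1\le j_2+J$ and $j_2\le j_1+J$. There are thus at most $I_2(2D+1)$ relevant pairs $(j_1,j_2)$, and each word has length at most $2(I_2+D)$.

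For $s\ge3$, the positions of letter $s$ can be chosen in at most $(2(I_2+D))^{j_s}/j_s!$ ways. After these choices, an unfilled position of type 1 must receive letter 2, and one of type 2 must receive letter 1. The other positions leave at most $2^J$ choices. With $X=4(I_2+D)$, we obtain

$$\mathcal N\le I_2(2D+1)\prod_{s=3}^k\ \sum_{j=0}^{d_s}\frac{X^j}{j!}.$$

Since $X\ge4d_s$, each sum is at most $\frac43X^{d_s}/d_s!$. Using $k-2\le D$, $I_2\le D\nu$, $X=4D\nu$, and $D^D\le e^DD!$, we find

$$\mathcal N\le D(2D+1)\left(\frac{16e}{3}\right)^D\nu^{D+1}\Gamma.$$

The lemma follows from $D(2D+1)\le4^D$ and $64e/3<60$. □
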